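\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Property}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimality of the Ball for Higher Dirichlet-Laplace Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the indices $k$ for which the ball is a global minimizer of the $k$-th Dirichlet-Laplace eigenvalue among sets of given diameter in $\R^d$, or equivalently among bodies of given constant width. We prove that it is a minimizer for more than half of the first $\binom{2d}{d}$ indices and, as $d\to\infty$, for almost all of the first $e^{o(d)}$ indices. In the plane we obtain eleven of the seventeen indices for which the disk was known to be a weak local minimizer. In dimension three we decide the question for every $k\le 53$, and we show that the indices for which the ball is optimal have density zero. Under a volume constraint, without convexity, we prove in every dimension $d\geq 2$ that the ball is not a minimizer when $k\notin\{1,d+1\}$. This excludes the case $d=3$, $k=9$ suggested by numerical simulations.
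\end{abstract}

\section{Introduction}

A model problem in spectral shape optimization is
\[
\min_{\Omega\in\mathcal A}\lambda_k(\Omega),
\]
where $\lambda_1(\Omega)\le\lambda_2(\Omega)\le\dots$ are the eigenvalues of the Dirichlet-Laplace operator and $\mathcal A$ is a family of open subsets of $\R^d$, $d\ge2$, of prescribed size. For the usual notions of size the ball solves this problem when $k=1$. For larger $k$ symmetrization no longer identifies the solution, and most of what is known about the optimality of the ball is local or numerical.

The diameter constraint was studied by Bogosel, Henrot and Lucardesi \cite{BHL}. They showed that there are minimizers of constant width and that the disk is a weak local minimizer exactly for
\begin{equation}\label{eq:BHL}
k\in\{1,2,3,4,5,7,8,11,12,16,17,27,33,34,41,42,50\}.
\end{equation}
For the other indices the disk is not a minimizer. Related computations can be found in \cite{FB}. Antunes and Bogosel \cite[Section 6.2]{AB} treated the three dimensional problem numerically, by expanding the support function in spherical harmonics. Their algorithm returned the ball for many indices and found better shapes for $k=10,46,99$. They expected the ball to be optimal only finitely many times.

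Under a volume constraint, Berger \cite{Berger} proved that the disk can be a minimizer only for $k=1$ and $k=3$. The local minimality of the ball for $\lambda_{d+1}$ is proved in \cite{WK} for $d=2$ and in \cite{DZ} for all $d$. In dimension three the simulations reported in \cite[Section 6.1]{AB} give the ball for $k=4$ and $k=9$, with or without a convexity constraint.

In this article the support function is used to obtain global results. If $u$ is supported in a body of constant width $2$, then on each line through the origin its Fourier transform is a function of exponential type at most $1$ times a phase. The shape of the body enters only through this phase, which does not affect the Rayleigh quotient. If the moments of $u$ of order less than $m$ vanish, the problem on each line becomes the problem of the \emph{first} eigenvalue of a ball of dimension $d+2m$.

Restricting a Fourier transform to lines is an idea used by Bianchi and Kelly \cite{BK} in their proof of the Blaschke-Santal\'o inequality. The one dimensional inequality that we need is known in the theory of weighted Paley-Wiener spaces \cite{Carneiro}, and closely related extremal problems with vanishing moments are solved in \cite{GIT}. We are not aware of a published application of these ideas to the minimization of higher eigenvalues. Our negative results rely mostly on second order expansions, in the spirit of \cite{WK,Berger,BHL,Baur}.

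Section \ref{sec:prelim} fixes the notation. The global lower bound is proved in Section \ref{sec:theory}, and Section \ref{sec:deriv} contains the expansions near the ball. Both are applied in Section \ref{sec:applic}. The results are the following.

\begin{itemize}
\item \emph{A lower bound under diameter constraint}: if $\Omega\subset\R^d$ is open with diameter at most $2$ and $k>\binom{d+m-1}{d}$, then $\lambda_k(\Omega)$ is at least the first eigenvalue of the unit ball of $\R^{d+2m}$ (Theorem \ref{thm:main}).
\item \emph{Exponentially many global minimality results}: at fixed diameter the ball minimizes more than half of the first $\binom{2d}{d}$ eigenvalues, and a proportion $1-o(1)$ of the first $e^{o(d)}$ eigenvalues as $d\to\infty$ (Theorem \ref{thm:high}).
\item \emph{Dimension two}: the disk is a global minimizer for the first eleven indices in \eqref{eq:BHL} (Theorem \ref{thm:2d}).
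\item \emph{Dimension three}: we give the exact list of the indices $k\le53$ for which the ball is optimal at fixed diameter (Theorem \ref{thm:3d}). The set of all optimal indices has density zero (Theorem \ref{thm:density}). We do not prove that it is finite.
\item \emph{Volume constraint}: among open sets of given volume the ball is not a minimizer if $k\notin\{1,d+1\}$ (Theorem \ref{thm:volume}).
\end{itemize}

\section{Support function and spectrum of the ball}\label{sec:prelim}

\subsection{Support function}

The support function of a non-empty bounded set $\Omega\subset\R^d$ is $p(\xi)=\sup_{x\in\Omega}x\cdot\xi$. Its odd part
\[
h(\xi)=\tfrac12\big(p(\xi)-p(-\xi)\big)
\]
is continuous and verifies $h(t\xi)=th(\xi)$ for every real $t$. If $\diam\Omega\le2$ then $p(\theta)+p(-\theta)\le2$ on $\Sp^{d-1}$, hence
\begin{equation}\label{eq:slab}
|x\cdot\theta-h(\theta)|\le1\qquad\text{for } x\in\Omega,\ \theta\in\Sp^{d-1}.
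\end{equation}
A convex body has constant width $2$ when $p=1+h$ on $\Sp^{d-1}$. The eigenvalues of a convex body are those of its interior. We denote by $B$ the open unit ball of $\R^d$.

\begin{problem}[\bf Diameter constraint]\label{pb:diam}
\[\min\{\lambda_k(\Omega):\Omega\subset\R^d\text{ open},\ \diam\Omega\le2\}.\]
\end{problem}

A set of diameter at most $2$ lies in a body of constant width $2$, and eigenvalues decrease when the set grows. Thus $B$ solves Problem \ref{pb:diam} if and only if it minimizes $\lambda_k$ among bodies of constant width $2$. Uniqueness of a solution is always understood up to translations and sets of measure zero.

\begin{problem}[\bf Volume constraint]\label{pb:vol}
\[\min\{|\Omega|^{2/d}\lambda_k(\Omega):\Omega\subset\R^d\text{ open and bounded}\}.\]
\end{problem}

\subsection{Spectrum of the ball}

Let $\cH_l$ be the space of real spherical harmonics of degree $l$, and let $\Pi_l$ be the orthogonal projection of $L^2(\Sp^{d-1})$ onto $\cH_l$. Denote by $\mu_{l,q}$ the $q$-th positive zero of the Bessel function $J_{l+d/2-1}$. The eigenvalues of $B$ are the numbers $\mu_{l,q}^2$, with eigenfunctions
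\[
r^{1-d/2}J_{l+d/2-1}(\mu_{l,q}r)\,Y(\theta),\qquad Y\in\cH_l.
\]

\begin{prop}\label{prop:bessel}
\emph{(a)} For every $l\ge0$ we have $\mu_{l,1}<\mu_{l+1,1}<\mu_{l+2,1}<\mu_{l,2}$.

\emph{(b)} The numbers $\mu_{l,q}$ are pairwise distinct.

\emph{(c)} If $d=3$ then $\mu_{l,1}>l+\frac12$ and $\mu_{l,q+1}-\mu_{l,q}\ge\pi$.
\end{prop}

These facts are classical \cite[Chapter XV]{Watson}, part (b) being a consequence of Siegel's transcendence theorem. The indices $k$ such that $\lambda_k(B)=\mu_{l,q}^2$ form the \emph{cluster} $(l,q)$. It consists of $\dim\cH_l$ consecutive integers.

\section{Theoretical aspects}\label{sec:theory}

\subsection{An inequality for entire functions}

We write $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$. Let $\Lambda_n$ be the first eigenvalue of the unit ball of $\R^n$. It is the square of the first positive zero of $J_{n/2-1}$, so that
\[
\Lambda_{d+2m}=\mu_{m,1}^2,\qquad \Lambda_{n+2}>\Lambda_n .
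\]
Let $\varphi_n$ be the corresponding eigenfunction, extended by zero and normalized by $\int\varphi_n=1$. Then $\hat\varphi_n(\xi)=\Phi_n(|\xi|)$, where $\Phi_n$ is even and entire and $\Phi_n(0)=1$. The next property is known \cite{Carneiro}. We include the short proof, since the equality case is needed.

\begin{prop}\label{prop:1d}
Let $n\ge2$ be an integer. Let $F$ be entire, with $|F(z)|\le Ce^{|\im z|}$ and $\int_\R|F(t)|^2|t|^{n+1}dt<\infty$. Then
\begin{equation}\label{eq:1d}
\int_\R|F(t)|^2|t|^{n+1}dt\ \ge\ \Lambda_n\int_\R|F(t)|^2|t|^{n-1}dt,
\end{equation}
with equality only if $F=F(0)\Phi_n$.
\end{prop}

\emph{Proof:} Suppose first that $F$ is even. Then $\zeta\mapsto F(\sqrt{\zeta\cdot\zeta})$ is entire on $\C^n$, where $\zeta\cdot\zeta=\sum\zeta_i^2$. Moreover
\[
2\big(\im\sqrt{\zeta\cdot\zeta}\big)^2=|\zeta\cdot\zeta|-\re(\zeta\cdot\zeta)\le2|\im\zeta|^2 .
\]
By the Paley-Wiener-Schwartz theorem, $F(|\xi|)$ is the Fourier transform of a distribution $v$ supported in the closed unit ball of $\R^n$. The integrability assumption gives $v\in H^1(\R^n)$, so $v$ belongs to $H^1_0$ of this ball. By Plancherel's formula, \eqref{eq:1d} is the inequality $\int|\nabla v|^2\ge\Lambda_n\int|v|^2$. Equality holds only for multiples of $\varphi_n$.

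If $F$ is odd, the even case applied to $F(z)/z$ in dimension $n+2$ gives \eqref{eq:1d} with the larger constant $\Lambda_{n+2}$. In general, the even and odd parts of $F$ are orthogonal for both weights, and the result follows. \hfill$\square$

\subsection{Lower bound under diameter constraint}

The space of polynomials on $\R^d$ of degree less than $m$ has dimension
\[
A_m=\binom{d+m-1}{d},\qquad A_0=A_{-1}=0 .
\]

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^d$ be a non-empty open set with $\diam\Omega\le2$, and let $m\ge0$ be an integer. Then
\[
\lambda_k(\Omega)\ge\mu_{m,1}^2\qquad\text{for every } k>A_m .
\]
If equality holds for some $k>A_m$, then $\Omega$ is a subset of full measure of a ball of radius $1$.
\end{thm}

\emph{Proof:} Since $k>A_m$, the span of the first $k$ eigenfunctions contains a function $u\ne0$ which is orthogonal to all polynomials of degree less than $m$. Extended by zero, it belongs to $H^1(\R^d)$ and verifies
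\begin{equation}\label{eq:rayleigh}
\int|\nabla u|^2\le\lambda_k(\Omega)\int u^2 .
\end{equation}
The entire function $\hat u$ vanishes to order at least $m$ at the origin. Let $h$ be the odd part of the support function of $\Omega$. For $\theta\in\Sp^{d-1}$ define
\[
F_\theta(z)=z^{-m}e^{izh(\theta)}\hat u(z\theta)=z^{-m}\int_\Omega u(x)e^{-iz(x\cdot\theta-h(\theta))}dx .
\]
This function is entire, and \eqref{eq:slab} gives $|F_\theta(z)|\le Ce^{|\im z|}$. Set $n=d+2m$. For real $t$ we have $|\hat u(t\theta)|^2|t|^{d-1}=|F_\theta(t)|^2|t|^{n-1}$. Plancherel's formula in polar coordinates then shows that Property \ref{prop:1d} applies to $F_\theta$ for almost every $\theta$, and that
\[
2(2\pi)^d\int\big(|\nabla u|^2-\Lambda_nu^2\big)
=\int_{\Sp^{d-1}}\int_\R(t^2-\Lambda_n)|F_\theta(t)|^2|t|^{n-1}dt\,d\theta\ \ge\ 0 .
\]
Together with \eqref{eq:rayleigh} this proves the inequality.

Suppose that equality holds. Then $F_\theta=F_\theta(0)\Phi_n$ for almost every $\theta$, and for every $\theta$ by continuity. We have $F_\theta(0)=S(\theta)$, where $S$ is the homogeneous term of degree $m$ in the Taylor series of $\hat u$. Hence
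\begin{equation}\label{eq:equality}
\hat u(\xi)=S(\xi)\,e^{-ih(\xi)}\,\Phi_n(|\xi|),\qquad\xi\in\R^d,
\end{equation}
and $S\ne0$.

The function $\hat u(\xi)/\Phi_n(|\xi|)$ is analytic near the origin. Expanding it along lines shows that $Sh^s$ is a homogeneous polynomial of degree $m+s$ for every $s\ge0$. In particular $h$ agrees with a rational function on the dense set $\{S\ne0\}$. Write this function as $a/b$ in lowest terms. Then $b^s$ divides $S$ for every $s$, so $b$ is constant. Thus $h$ is linear, and after a translation we may suppose that $h=0$. By \eqref{eq:slab} we get $\Omega\subset B$.

Finally, \eqref{eq:equality} now reads $u=S(-i\nabla)v$, where $v(x)=\int_{\R^{2m}}\varphi_n(x,y)\,dy$ (and $v=\varphi_d$ if $m=0$). The substitution $y=\sqrt{1-|x|^2}\,y'$ shows that $v$ is real analytic in $B$. So $u$ is analytic in $B$, is not identically zero, and vanishes almost everywhere in $B\setminus\Omega$. Therefore $|B\setminus\Omega|=0$. \hfill$\square$

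\medskip
The theorem will be used in the following form:
\begin{equation}\label{eq:criterion}
k>A_m\ \text{ and }\ \lambda_k(B)\le\mu_{m,1}^2\quad\Longrightarrow\quad B\text{ is the unique solution of Problem \ref{pb:diam}.}
\end{equation}

\section{Shape derivatives at the ball}\label{sec:deriv}

\subsection{General perturbations}

Fix a cluster $(l,q)$. Write $j=\mu_{l,q}$ and $J^{(n)}=J_{n+d/2-1}(j)$. By Property \ref{prop:bessel}(b), $J^{(n)}\ne0$ for every degree $n\ne l$. The solution of $\Delta v+j^2v=0$ in $B$ which has separated variables and boundary value $Y\in\cH_n$ has normal derivative $D_nY$, where
\begin{equation}\label{eq:D}
D_n=n-j\frac{J^{(n+1)}}{J^{(n)}}=j\frac{J^{(n-1)}}{J^{(n)}}-(n+d-2).
\end{equation}
For smooth functions $f,g$ on the sphere and small $\varepsilon$, let
\[
\Omega_\varepsilon=\{r\theta:\ 0\le r<1+\varepsilon f(\theta)+\varepsilon^2g(\theta)\}.
\]
From now on, norms and integrals without other indication are taken on $\Sp^{d-1}$.

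\begin{prop}\label{prop:second}
The eigenvalues of $\Omega_\varepsilon$ close to $j^2$ are $j^2(1+\varepsilon\tau_i+O(\varepsilon^2))$, where $\tau_i$ are the eigenvalues of the quadratic form $Y\mapsto-2\int fY^2$ on $\cH_l$. If this form vanishes, they are $j^2(1+\varepsilon^2\kappa_i+O(\varepsilon^3))$, where $\kappa_i$ are the eigenvalues of the form
\begin{equation}\label{eq:M}
M(Y)=2\sum_{n\ne l}D_n\|\Pi_n(fY)\|^2+\int\big((d-1)f^2-2g\big)Y^2,\qquad Y\in\cH_l .
\end{equation}
\end{prop}

\emph{Proof:} Transport the problem to $B$ by diffeomorphisms which are polynomial in $\varepsilon$. Analytic perturbation theory \cite[Chapter VII]{Kato} gives $\dim\cH_l$ analytic branches of eigenvalues and of mutually orthogonal eigenfunctions. By elliptic regularity the eigenfunctions are smooth up to the boundary, jointly in $(\varepsilon,x)$. We extend them smoothly and write, along one branch,
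\[
\lambda=j^2(1+\varepsilon\tau+\varepsilon^2\kappa+\dots),\qquad u=u_0+\varepsilon u_1+\varepsilon^2u_2+\dots
\]
Let $Y=\partial_ru_0\in\cH_l$. The equation gives $\partial_r^2u_0=-(d-1)Y$ on the sphere. The boundary condition therefore yields
\[
u_1=-fY,\qquad u_2=-f\,\partial_ru_1-gY+\tfrac{d-1}{2}f^2Y\qquad\text{on }\Sp^{d-1}.
\]
Let $v$ be any eigenfunction of $B$ for $j^2$, and let $Z=\partial_rv$. Rellich's identity gives $2j^2\int_Bu_0v=\int YZ$. Testing the equation $(\Delta+j^2)u_1=-j^2\tau u_0$ against $v$, we find
\[
\tau\int YZ=2\int u_1Z=-2\int fYZ\qquad\text{for all }Z\in\cH_l .
\]
This proves the first statement.

If the first order form vanishes, then $\tau=0$ and $\partial_ru_1=-\sum_{n\ne l}D_n\Pi_n(fY)$, up to an element of $\cH_l$, which is orthogonal to $fZ$. Testing $(\Delta+j^2)u_2=-j^2\kappa u_0$ against $v$ gives $\kappa\int YZ=2\int u_2Z$. The right hand side is the bilinear form associated with $M$, evaluated at $(Y,Z)$. \hfill$\square$

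\subsection{Perturbations of constant width}

Let $h$ be a spherical harmonic of odd degree. For small $\varepsilon$, the function $1+\varepsilon h$ is the support function of a body $K_\varepsilon$ of constant width $2$. Its boundary is parametrized by $(1+\varepsilon h)\theta+\varepsilon\nabla h$, where $\nabla$ is the tangential gradient. This point has norm $1+\varepsilon h+\frac12\varepsilon^2|\nabla h|^2+O(\varepsilon^3)$ and direction $\theta+\varepsilon\nabla h+O(\varepsilon^2)$. The radial function of $K_\varepsilon$ is therefore
\[
1+\varepsilon h-\tfrac12\varepsilon^2|\nabla h|^2+O(\varepsilon^3).
\]
By monotonicity and scaling, the remainder changes each eigenvalue by $O(\varepsilon^3)$. We may thus apply Property \ref{prop:second} with $f=h$ and $g=-\frac12|\nabla h|^2$. The first order form vanishes by parity. Since
\[
\int|\nabla h|^2Y^2=\int|\nabla(hY)|^2-l(l+d-2)\int h^2Y^2,
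\]
the second order form is
\begin{equation}\label{eq:Mh}
M_h(Y)=\sum_{n-l\text{ odd}}c_n\|\Pi_n(hY)\|^2,\qquad c_n=n(n+d-2)-l(l+d-2)+d-1+2D_n .
\end{equation}
We have obtained the following test.

\begin{prop}\label{prop:test}
If $M_h$ has at least $i$ negative eigenvalues, then $B$ does not solve Problem \ref{pb:diam} for the first $i$ indices of the cluster $(l,q)$.
\end{prop}

The coefficients $c_n$ are rational functions of $j$ and $\nu=l+d/2-1$. Define polynomials $Q_s(x,\eta)$ and their ratios by
\begin{equation}\label{eq:Q}
Q_0=0,\quad Q_1=1,\quad Q_{s+1}=2(x+s\eta)Q_s-Q_{s-1},\qquad T_s=\frac{Q_{s-1}}{Q_s}.
\end{equation}
Since $J^{(l)}=0$, the recurrence relation of Bessel functions gives $J^{(l\pm s)}=J^{(l\pm1)}Q_s(\nu/j,\pm1/j)$. Inserting this in \eqref{eq:D} we find, for $s\geq1$,
\begin{equation}\label{eq:c}
c_{l\pm s}=(s-1)^2\pm2\nu(s-1)\pm2j\,T_s(\nu/j,\pm1/j).
\end{equation}
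In particular $c_{l\pm1}=0$, and in dimension three
\begin{equation}\label{eq:c3}
c_{l+3}=\frac{2(2l+3)^2(2l+5)}{(2l+3)(2l+5)-j^2},\qquad
c_{l-3}=\frac{2(2l-1)^2(2l-3)}{j^2-(2l-1)(2l-3)} .
\end{equation}
Coefficients with a negative index do not occur in \eqref{eq:Mh}.

\section{Applications}\label{sec:applic}

\subsection{Diameter constraint in arbitrary dimension}

\begin{thm}\label{thm:high}
Let $d\ge2$ and $m\ge0$. The ball is the unique solution of Problem \ref{pb:diam} whenever
\begin{equation}\label{eq:blocks}
A_m<k\le A_{m+1}-A_{m-1}.
\end{equation}
For every $K\le\binom{d+m}{d}$, the proportion of the indices $k\le K$ for which the ball is not the unique solution is at most
\begin{equation}\label{eq:proportion}
\frac{m(m-1)}{(d+1)(d+m)} .
\end{equation}
In particular this proportion is less than $1/2$ for $K\le\binom{2d}{d}$, and it tends to $0$ when $d\to\infty$ and $\log K=o(d)$.
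\end{thm}

\emph{Proof:} The harmonic polynomials of degree at most $m$ form a space of dimension $A_{m+1}-A_{m-1}$. Since $\mu_{l,1}\le\mu_{m,1}$ for $l\le m$, the ball has at least that many eigenvalues not exceeding $\mu_{m,1}^2$. The first statement follows from \eqref{eq:criterion}.

In the block $A_i<k\le A_{i+1}$, the indices not covered by \eqref{eq:blocks} are the last ones, and there are at most $A_{i-1}$ of them. Up to $A_{m+1}=\binom{d+m}{d}$ their total number is at most
\[
\sum_{i=0}^mA_{i-1}=\binom{d+m-1}{d+1}=\frac{m(m-1)}{(d+1)(d+m)}\,A_{m+1}.
\]
When $K$ runs through a block, the proportion of uncovered indices is first non-increasing and then non-decreasing. Since \eqref{eq:proportion} is non-decreasing in $m$, the bound holds for all $K\le A_{m+1}$.

For the last assertions take first $m=d$. Then take $m=\lceil\delta d\rceil$ with $\delta\in(0,1)$ fixed. In this case $\binom{d+m}{d}\ge2^{\delta d}$, and the limit of \eqref{eq:proportion} as $d\to\infty$ is at most $\delta^2$. \hfill$\square$

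\medskip
The range \eqref{eq:blocks} is non-empty exactly when $m(m-1)<d(d+m-1)$, which holds for all $m\le\frac{1+\sqrt5}{2}d$. In a given dimension more indices are obtained by counting also the clusters with $q\ge2$. This is done next. The values of the Bessel zeros come from \cite[Tables 9.5 and 10.6]{AS}.

\subsection{Dimension 2}

The spectrum of the disk starts as follows.
{\small
\[
\begin{array}{c|cccccccccc}
(l,q)&(0,1)&(1,1)&(2,1)&(0,2)&(3,1)&(1,2)&(4,1)&(2,2)&(0,3)&(5,1)\\ \hline
\mu_{l,q}&2.405&3.832&5.136&5.520&6.380&7.016&7.588&8.417&8.654&8.771\\
k&1&2,3&4,5&6&7,8&9,10&11,12&13,14&15&16,17
\end{array}
\]}
For $m=0,\dots,5$ we have $A_m=0,1,3,6,10,15$. So \eqref{eq:criterion} applies to every index of the clusters $(0,1),\dots,(5,1)$, which proves the following result.

\begin{thm}\label{thm:2d}
For $d=2$ and $k\in\{1,2,3,4,5,7,8,11,12,16,17\}$, the disk is the unique solution of Problem \ref{pb:diam}.
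\end{thm}

Combined with the negative results of \cite{BHL}, this decides the optimality of the disk for all $k$ except $27,33,34,41,42$ and $50$.

\subsection{Dimension 3}

The first twelve clusters are the following.
\[
\begin{array}{c|cccccc}
(l,q)&(0,1)&(1,1)&(2,1)&(0,2)&(3,1)&(1,2)\\ \hline
\mu_{l,q}&\pi&4.4934&5.7635&2\pi&6.9879&7.7253\\
k&1&2\text{--}4&5\text{--}9&10&11\text{--}17&18\text{--}20\\[2mm]
(l,q)&(4,1)&(2,2)&(5,1)&(0,3)&(3,2)&(6,1)\\ \hline
\mu_{l,q}&8.1826&9.0950&9.3558&3\pi&10.4171&10.5128\\
k&21\text{--}29&30\text{--}34&35\text{--}45&46&47\text{--}53&54\text{--}66
\end{array}
\]

\begin{thm}\label{thm:3d}
Let $d=3$. The ball is the unique solution of Problem \ref{pb:diam} for
\[
1\le k\le9,\quad 11\le k\le17,\quad 21\le k\le29,\quad 36\le k\le45,\quad 57\le k\le66 .
\]
For all the other indices $k\le53$ it is not a solution.
\end{thm}

\emph{Proof:} For $m=0,\dots,6$ we have $A_m=0,1,4,10,20,35,56$, and the first statement follows from \eqref{eq:criterion}. For the second one we use Property \ref{prop:test}.

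If $h\in\cH_3$ and $Y\in\cH_l$ are non-zero, then $\Pi_{l+3}(hY)\ne0$. Otherwise the irreducible polynomial $|x|^2$ would divide the product of the corresponding harmonic polynomials, hence one of them, which is impossible.

\emph{Clusters $(0,2),(0,3),(1,2),(2,2)$.} Take any non-zero $h\in\cH_3$. Since $l\le2$ and $c_{l\pm1}=0$, we have $M_h(Y)=c_{l+3}\|\Pi_{l+3}(hY)\|^2$. In all four cases $j^2>(2l+3)(2l+5)$. By \eqref{eq:c3} the form $M_h$ is negative definite.

\emph{Cluster $(3,2)$.} Here $108<j^2<109$, so $c_6<-178$ and $c_0<2$. Take $h=P_3(\theta_3)$, where $P_n$ denotes the Legendre polynomial. The form $M_h$ is invariant under rotations around the third axis, so $h$ is one of its eigenvectors. If $Y\neq0$ is orthogonal to $h$, then $\Pi_0(hY)=0$ and $M_h(Y)<0$. The components of $P_3^2$ of degrees $0$ and $6$ are $\frac17$ and $\frac{100}{231}P_6$. Hence
\[
\frac{M_h(h)}{4\pi}=\frac{c_0}{49}+\frac{c_6}{13}\Big(\frac{100}{231}\Big)^2<0,
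\]
and $M_h$ is negative definite.

\emph{The index $k=35$.} This is the first index of the cluster $(5,1)$, so one negative direction is enough. Take $h=Y$ proportional to $\re(\theta_1+i\theta_2)^5$, normalized so that $Y^2$ has mean value $1$. The mean value of $Y^4$ is
\[
\frac32\,\frac{\int_0^1(1-t^2)^{10}dt}{\big(\int_0^1(1-t^2)^5dt\big)^2}
=\frac32\cdot\frac{262144}{969969}\cdot\Big(\frac{693}{256}\Big)^2<3 .
\]
Since $9.355<j<9.356$, we have $c_0=2j\cot j-30<-290$. Moreover $c_4=c_6=0$, and $c_2,c_8<48$ by \eqref{eq:c3}. Finally $J^{(10)}$ and $J^{(11)}$ are positive, so $D_{10}<10$ and $c_{10}<102$. Consequently
\[
\frac{M_h(Y)}{4\pi}<-290+102\,(3-1)<0 .
\]
This finishes the proof. \hfill$\square$

\medskip
The cluster $(5,1)$ shows that the threshold $A_m$ in Theorem \ref{thm:main} can be sharp inside a multiple eigenvalue: the ball is optimal for $k=36$ and not for $k=35$. The argument for $l\le2$ applies to all $q\ge2$. In particular it confirms the three indices $10,46,99$ found numerically in \cite{AB}.

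\subsection{Large indices in dimension three}

\begin{thm}\label{thm:density}
For $d=3$, the number of indices $k\le K$ for which the ball solves Problem \ref{pb:diam} is $o(K)$ as $K\to\infty$.
\end{thm}

We use the averaging method of Weinstein \cite{Weinstein}. Let $N$ be the operator equal to $l$ on $\cH_l$. It is a pseudodifferential operator on $\Sp^2$ with principal symbol $|\xi|$. Identify the unit cotangent bundle of $\Sp^2$ with $SO(3)$, equipped with its invariant probability measure, and let $\gamma_z$ be the unit speed great circle defined by $z\in SO(3)$. We need two standard facts.

\begin{itemize}
\item For smooth real $h$, the operator
\[
H_s=\sum_l\Pi_{l+s}h\Pi_l=\frac1{2\pi}\int_0^{2\pi}e^{-ist}e^{itN}he^{-itN}dt
\]
is pseudodifferential of order $0$, and $H_{-s}=H_s^*$. By Egorov's theorem its principal symbol is $h_s(z)=\frac1{2\pi}\int_0^{2\pi}e^{-ist}h(\gamma_z(t))dt$.
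\item Let $L$ be a self-adjoint classical pseudodifferential operator of order $0$ which commutes with $N$. As $l\to\infty$, the empirical distribution of the eigenvalues of $L$ in degree $l$ converges weakly to the distribution of its principal symbol on $SO(3)$.
\end{itemize}

\begin{prop}\label{prop:generic}
Let $\alpha\in(0,\pi/2)$ with $\alpha/\pi$ irrational, and let $\delta>0$. There exist a spherical harmonic $h$ of odd degree, an open interval $I\ni\cos\alpha$ and an integer $l_0$ with the following property. For every cluster with $l\ge l_0$ and $(l+\frac12)/\mu_{l,q}\in I$, the form $M_h$ has at least $(1-3\delta)(2l+1)$ negative eigenvalues.
\end{prop}

\emph{Proof:} Positive constants $c,C$ may depend on $\alpha$.

\emph{Step 1: the limit of $M_h$.} Fix an odd integer $n$ and $h\in\cH_n$. For $l\ge n$, the form $M_h$ is represented by the restriction to degree $l$ of
\[
\sum_s\Big((c_{l+s}+c_{l-s})H_sH_s^*+\frac{c_{l+s}}{l}\,N[H_s^*,H_s]\Big).
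\]
Here and below, $s$ runs over the odd integers between $1$ and $n$. The operators $H_sH_s^*$ and $N[H_s^*,H_s]$ are self-adjoint of order $0$ and commute with $N$. Their principal symbols are $|h_s|^2$ and a real function $\beta_s$. The latter is given by the Poisson bracket of $\overline{h_s}$ and $h_s$, so $|\beta_s|\le C|dh_s|^2$.

The recurrence \eqref{eq:Q} gives, by induction,
\[
Q_s(\cos\alpha,0)=\frac{\sin s\alpha}{\sin\alpha},\qquad
Q_{s-1}\partial_\eta Q_s-Q_s\partial_\eta Q_{s-1}=2\sum_{i=1}^{s-1}iQ_i^2 .
\]
In particular $T_s$ is smooth near $(\cos\alpha,0)$. Consider a sequence of clusters with $l\to\infty$ and $\nu/j\to\cos\alpha$. By \eqref{eq:c},
\begin{align*}
c_{l+s}+c_{l-s}&\longrightarrow b_s:=2(s-1)^2-\frac{8}{\sin^2s\alpha}\sum_{i=1}^{s-1}i\sin^2i\alpha,\\
\frac{c_{l+s}}{l}&\longrightarrow e_s:=2(s-1)+\frac{2\sin(s-1)\alpha}{\cos\alpha\,\sin s\alpha}.
\end{align*}
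Along such a sequence, the distribution of the eigenvalues of $M_h$ therefore converges to that of
\[
\sigma=\sum_s\big(b_s|h_s|^2+e_s\beta_s\big).
\]
It is enough to find $n$ and $h$ such that $\{\sigma<0\}$ has measure at least $1-2\delta$. Indeed, if no $I$ and $l_0$ were suitable for this $h$, we would obtain a sequence of clusters contradicting the convergence above.

\emph{Step 2: choice of the degree.} Two consecutive denominators of the convergents of $\alpha/\pi$ are coprime, so infinitely many of them are odd. Let $n$ be a large odd denominator. Then
\[
X:=\frac{1}{|\sin n\alpha|}\ge\frac n\pi .
\]
The points $i\alpha/\pi$, $0\le i<n$, are at mutual distance at least $1/(2n)$ modulo $1$. Hence $\sum_{0<i<n}|\sin i\alpha|^{-1}\le Cn\log n$. We also have $\sum_{i<n}i\sin^2i\alpha\ge cn^2$. It follows that
\begin{equation}\label{eq:sigma}
\sigma\le-cn^2X^2|h_n|^2+R,\qquad
R=2n^2\sum_s|h_s|^2+C\sum_s\Big(n+\frac1{|\sin s\alpha|}\Big)|dh_s|^2 .
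\end{equation}

\emph{Step 3: choice of $h$.} Let $h$ be the centered Gaussian element of $\cH_n$ with covariance $\E\,h(\theta)h(\theta')=P_n(\theta\cdot\theta')$. Recall that
\[
P_n(\cos t)=\sum_s2w_s\cos st,\qquad w_s=a_{(n+s)/2}\,a_{(n-s)/2},\qquad a_i=4^{-i}\binom{2i}{i}.
\]
Thus $\sum_sw_s=\frac12$, $w_s\le w_n$ and $w_n\ge\frac1{2\sqrt n}$.

For fixed $z$, the variable $h_s(z)$ is a rotation invariant complex Gaussian with $\E|h_s(z)|^2=w_s$. As a function on $SO(3)$, $h_s$ is a combination of matrix coefficients of the representation $\cH_n$. So it is an eigenfunction of the Laplacian of $SO(3)$, with eigenvalue $n(n+1)$ in the usual normalization. Since the law of $h$ is rotation invariant, this gives $\E|dh_s(z)|^2=n(n+1)w_s$ for every $z$. Consequently
\[
\frac{\E R(z)}{n^2X^2w_n}\le C\,\frac{n^3+n^2w_n(n\log n+X)}{n^2X^2w_n}\le\frac{C}{\sqrt n}.
\]
The event $|h_n(z)|^2<\delta w_n$ has probability $1-e^{-\delta}\le\delta$. By \eqref{eq:sigma} and Markov's inequality,
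\[
\mathbb P\big(\sigma(z)\ge0\big)\le\delta+\frac{C}{\delta\sqrt n}\le2\delta
\]
for $n$ large. By Fubini's theorem, some realization of $h$ has the required property. \hfill$\square$

\medskip
\emph{Proof of Theorem \ref{thm:density}:} Let $T=\sqrt{\lambda_K(B)}$. By Weyl's law $T^3\le CK$.

Consider an interval $I\subset[0,1]$ and a fixed $\nu=l+\frac12$. The numbers $j\le T$ such that $\nu/j\in I$ lie in an interval of length at most $|I|T^2/\nu$. By Property \ref{prop:bessel}(c), the clusters with $\mu_{l,q}\le T$ and $\nu/\mu_{l,q}\in I$ contain at most
\begin{equation}\label{eq:count}
\sum_{\nu<T}2\nu\Big(1+\frac{|I|T^2}{\pi\nu}\Big)\le C\big(T^2+|I|T^3\big)
\end{equation}
indices, where $C$ is an absolute constant.

Fix $\delta>0$. The intervals given by Property \ref{prop:generic} cover almost all of $[0,1]$. Choose finitely many of them whose union $U$ has measure at least $1-\delta$ in $[0,1]$, and let $l_0$ be the largest of the corresponding thresholds. We divide the clusters with $\mu_{l,q}\le T$ into three groups.
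\begin{itemize}
\item Those with $l<l_0$ contain $O(T)$ indices.
\item Those with $\nu/\mu_{l,q}\notin U$ contain at most $C\delta T^3+O(T^2)$ indices, by \eqref{eq:count} applied to the finitely many components of $[0,1]\setminus U$.
\item In each remaining cluster the ball is optimal for a proportion at most $3\delta$ of the indices, by Properties \ref{prop:generic} and \ref{prop:test}.
\end{itemize}
The upper density of the optimal indices is therefore at most $C\delta$, and $\delta$ is arbitrary. \hfill$\square$

\subsection{Volume constraint}

\begin{thm}\label{thm:volume}
Let $d\ge2$ and $k\notin\{1,d+1\}$. Then the ball does not solve Problem \ref{pb:vol}. Better competitors can be chosen smooth, connected and arbitrarily close to $B$ in measure.
\end{thm}

\emph{Proof:} Let $(l,q)$ be the cluster of $k$ and let $j=\mu_{l,q}$.

\emph{Case $l\ge2$.} Consider the shell $\omega_\varepsilon=\{\varepsilon<|x|<1\}$. Its eigenvalues converge to those of $B$, because a point has zero capacity. So the eigenvalues issued from lower clusters stay below $j^2$ for small $\varepsilon$.

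Fix $Y\in\cH_l$. The first $q$ eigenfunctions of $B$ with angular part $Y$ are $O(r^l)$, and their gradients are $O(r^{l-1})$. Multiply them by a radial cut-off which vanishes for $r\le\varepsilon$, equals $1$ for $r\ge2\varepsilon$ and has gradient $O(1/\varepsilon)$. Their mass and energy matrices change by $O(\varepsilon^{2l+d-2})$. Separation of variables and the min-max principle then give $\lambda_k(\omega_\varepsilon)\le j^2+C\varepsilon^{d+2}$. Since $|\omega_\varepsilon|=(1-\varepsilon^d)|B|$, the shell is better than the ball for small $\varepsilon$.

\emph{Case $(l,q)=(1,1)$ and $2\le k\le d$.} In Property \ref{prop:second} take $f=1-d\theta_d^2$ and $g=0$. The volume changes by $O(\varepsilon^2)$. The first order form is diagonal in the basis $\theta_1,\dots,\theta_d$, with eigenvalue $-4/(d+2)$ on the first $d-1$ vectors. So $\lambda_2,\dots,\lambda_d$ decrease at first order for $\varepsilon>0$.

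\emph{Case $l\in\{0,1\}$ and $q\ge2$.} Let $s$ be the largest degree such that $\mu_{s,1}<j$. By Property \ref{prop:bessel} we have $s\ge l+2$ and
\[
\mu_{s-1,1}<\mu_{s,1}<j<\mu_{s+1,1}<\min(\mu_{s-1,2},\mu_{s,2}).
\]
Hence $J^{(s-1)}<0$, $J^{(s)}<0$ and $J^{(s+1)}>0$. By \eqref{eq:D},
\[
D_{s+1}+d-1<-s,\qquad D_{s-1}+d-1<s+d-2 .
\]
Take $g=-\frac{d-1}{2}f^2+g_0$, with $\int f=\int g_0=0$. Then $|\Omega_\varepsilon|=|B|+O(\varepsilon^3)$. When the first order form vanishes, \eqref{eq:M} becomes
\[
M(Y)=2\sum_{n\ne l}(D_n+d-1)\|\Pi_n(fY)\|^2-2\int g_0Y^2 .
\]
If $l=0$, a non-zero $f\in\cH_{s+1}$ and $g_0=0$ give $M<0$.

If $l=1$, take $f\in\cH_s$ with $\|f\|=1$. The functions $\theta_if$ only have components of degrees $s\pm1\ge2$, so the first order form vanishes. Viewing $f$ as a harmonic polynomial, we have $\Pi_{s-1}(\theta_if)=\partial_if/(2s+d-2)$. This gives
\[
\sum_i\|\Pi_{s-1}(\theta_if)\|^2=\frac{s}{2s+d-2},\qquad
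\sum_i\|\Pi_{s+1}(\theta_if)\|^2=\frac{s+d-2}{2s+d-2}.
\]
The trace of $M$ is therefore a positive multiple of
\[
(s+d-2)(D_{s+1}+d-1)+s(D_{s-1}+d-1)<0 .
\]
As $g_0$ runs through $\cH_2$, the form $\int g_0Y^2$ runs through all traceless quadratic forms on $\cH_1$. We choose $g_0$ so that $M$ is a multiple of the identity. Then $M$ is negative definite, and every eigenvalue of the cluster decreases at second order. \hfill$\square$

\medskip
For $d=2$ this recovers the non-optimality of the disk proved in \cite{Berger}. For $d=3$ it shows that the ball does not minimize $\lambda_9$ among open sets of given volume. The better shape has a small cavity, which a parametrization by a radial function or a support function cannot represent. The observation made in \cite{AB} for $\lambda_9$ in the class of convex bodies is not contradicted.

\section{Conclusions}

A diameter bound controls the Fourier transform on every line through the origin, up to a phase given by the odd part of the support function. This yields the global optimality of the ball for a number of eigenvalues which grows exponentially with the dimension. In dimension three it accounts for the frequent appearance of the ball in simulations, and second order expansions show that it finds every optimal index up to $53$. It remains to decide whether the set of optimal indices in dimension three, which has density zero, is finite. The first undecided cases are $k=27$ in the plane and $k=54$ in space.

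\begin{thebibliography}{99}

\bibitem{AS} M. Abramowitz, I. A. Stegun, \emph{Handbook of Mathematical Functions}, National Bureau of Standards, 1964.

\bibitem{AB} P. R. S. Antunes, B. Bogosel, Parametric shape optimization using the support function, arXiv:1809.00254.

\bibitem{Baur} M. Baur, Sums of Dirichlet eigenvalues in proximity of the disk and the ball, arXiv:2610.13256.

\bibitem{Berger} A. Berger, The eigenvalues of the Laplacian with Dirichlet boundary condition in $\R^2$ are almost never minimized by disks, \emph{Ann. Global Anal. Geom.} 47 (2015), 285--304.

\bibitem{BK} G. Bianchi, M. Kelly, A Fourier analytic proof of the Blaschke-Santal\'o inequality, \emph{Proc. Amer. Math. Soc.} 143 (2015), 4901--4912.

\bibitem{BHL} B. Bogosel, A. Henrot, I. Lucardesi, Minimization of the eigenvalues of the Dirichlet-Laplacian with a diameter constraint, \emph{SIAM J. Math. Anal.} 50 (2018), 5337--5361; arXiv:1801.01417.

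\bibitem{Carneiro} E. Carneiro, C. Gonz\'alez-Riquelme, L. Oliveira, A. Olivo, S. Ombrosi, A. P. Ramos, M. Sousa, Sharp embeddings between weighted Paley-Wiener spaces, arXiv preprint, 2023.

\bibitem{DZ} G. Dai, L. Zhao, Local minimizers of higher Dirichlet eigenvalues, arXiv:2611.38627.

\bibitem{FB} Z. Fattah, M. Berrada, Eigenvalues of Dirichlet Laplacian within the class of open sets with constant diameter, arXiv:1801.04133.

\bibitem{GIT} D. Gorbachev, V. Ivanov, S. Tikhonov, Uncertainty principles for eventually constant sign bandlimited functions, \emph{SIAM J. Math. Anal.} 52 (2020), 4751--4782.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\bibitem{Weinstein} A. Weinstein, Asymptotics of eigenvalue clusters for the Laplacian plus a potential, \emph{Duke Math. J.} 44 (1977), 883--892.

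\bibitem{WK} S. A. Wolf, J. B. Keller, Range of the first two eigenvalues of the Laplacian, \emph{Proc. Roy. Soc. London Ser. A} 447 (1994), 397--412.

\end{thebibliography}

\end{document}
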